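\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\ph}{\varphi}

\title{The limits of adaptive testing for SIR containment:\\ rotation, serology and a sharp factor of four at constant transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acemoglu et al.\ found the fewest tests that keep undetected infections below a cap when people are tested uniformly at random. We find the infimum when a policy may also choose whom to test, using each person's past results. The setting is a homogeneous SIR epidemic with constant rates and no prior immunity. Tests are unpooled, with independent false negatives and no false positives, and serology detects past infection only. If serology is free, then for every binding cap the optimum is to wait for the cap and then test people in rotation, skipping the immune. This saves a factor of at most $4/(2-\eta)$, where $\eta<1$ is the molecular sensitivity, and the constant is sharp. For small caps we determine, up to constant factors, how the optimum deteriorates when serology is rationed. Our main lower bound also holds for fully adaptive policies in the stochastic model, as the population size tends to infinity.
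\end{abstract}

\section{Introduction}

A screening program has to decide how many tests to run and who should receive them. Acemoglu et al.\ \cite{A} answered the first question for an SIR (Susceptible, Infected, Recovered) epidemic in which undetected infections must stay below a cap. Their policy waits for the cap and then holds the epidemic there until herd immunity. It samples people uniformly, and it uses serology to estimate the aggregate state. Both kinds of test, however, also carry information about the person tested. Someone who tested negative yesterday is a poor candidate today, and someone with antibodies need not be tested again. How many tests can this information save?

In this paper, we answer the question exactly for constant rates, no prior immunity and unpooled tests. We assume that errors are independent false negatives and that serology responds only to past infection. With free serology, the optimal policy has the same three phases as in \cite{A}, but in the middle phase it visits people in a fixed cyclic order and skips the immune. No policy needs fewer than $(2-\eta)/4$ times as many molecular tests as that of \cite{A}, where $\eta<1$ is their sensitivity, and this constant cannot be increased. The difficulty lies in the lower bound. Under uniform testing, the cost can be read from the epidemic curve. With individual records the state is a distribution of risks, and a test on one person changes the future risk of everyone else.

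Our second result gives serology a role that remains when the aggregate state is known. For a small cap $m$, a budget of $\sigma$ serology tests per person leaves an excess of order $1/(m(1+\sigma))$ molecular tests, for $\sigma$ up to a constant multiple of $1/m$. Molecular testing alone therefore loses a constant factor. As an extension, we prove the main lower bound for large finite populations, where each decision may depend on everyone's results.

Our work belongs to the literature on SIR control under a prevalence constraint, which includes \cite{A,Miclo,She,Freddi}. The control in those papers is a rate applied to the whole population. Both ingredients of our policy have been proposed before. Cleevely et al.\ \cite{Cleevely} show that periodic testing reaches a target reproduction number with fewer tests than random testing. Taipale et al.\ \cite{Taipale} compare concurrent, staggered and random testing for suppression, and Yuval et al.\ \cite{Yuval} compare batch schedules for detecting an outbreak. Niazi et al.\ \cite{Niazi} model the testable population and note that serology can shrink it. These papers study particular families of schedules. We know of no earlier exact optimum, or sharp bound on the savings, over all schedules for the problem of \cite{A}.

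Regular schedules are also extremal in queueing \cite{Hajek}, and round robin is optimal for some restless bandits \cite{Ahmad}. We use the convexity argument familiar from \cite{Hajek} as a first step. The arms in \cite{Ahmad} evolve independently and are sampled at a given rate, whereas ours infect each other and the rate must be chosen. Finally, we measure time by cumulative infection pressure, as in \cite{Sellke}, and treat finite populations by the relative entropy method \cite{Yau}.

\section{Results}

\subsection{Optimal testing with individual records}

Let $s(t)$ and $i(t)$ be the fractions of a continuum population that are susceptible and infected-undetected. Susceptible people are infected at rate $\beta i(t)$, and infected people recover at rate $\gamma$. The rates $\beta,\gamma>0$ are constant, and $\rho=\gamma/\beta$ is the herd immunity level. A molecular test detects a current infection with probability $\eta\in(0,1)$, and a detected person is isolated at once. A serology test identifies a recovered person with probability $\eta_{BR}\in(0,1]$. All other results are negative, and errors are independent.

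We write $m$ for the cap, called $i_{\max}$ in \cite{A}, and assume throughout that
\begin{equation}\label{ass}
s_0+i_0=1,\qquad s_0>\rho,\qquad 0<i_0\le m<1-\rho-\rho\ln(s_0/\rho).
\end{equation}
The last inequality says that the uncontrolled epidemic would exceed the cap.

A policy may test each person according to the time, the aggregate state, that person's past results and a random label (Section \ref{sec:pol}). It is \emph{admissible} if $i(t)\le m$ for all $t$. Let $J$ be its expected number of molecular tests per person. Among policies that test everyone at a common Poisson rate, the optimum \cite[Theorem 1]{A} uses the rate $(\beta s-\gamma)/\eta$ while at the cap. Its cost is
\[
J^\dagger=\frac{1-m-\rho-\rho\ln(s_0/\rho)}{\eta m}.
\]

We compare it with the \emph{rotation policy}, which places the population on a circle and acts in three phases:
\begin{enumerate}
\item No tests are made until $i$ reaches $m$.
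\item A pointer then travels around the circle at the speed that keeps $i=m$. Each person it passes receives a molecular test, unless they have had a positive result of either kind.
\item Testing ends when $s=\rho$.
\end{enumerate}
Let $n^*(t)$ be the number of revolutions made by time $t$, and let $s^*(t)$ be the resulting susceptible fraction. The function $n^*$ solves a scalar integral equation given in Section \ref{sec:rot}.

\begin{theorem}\label{main}
Every admissible policy, however much serology it uses, satisfies
\[
J\ \ge\ J^*:=\int_0^\infty s^*(t)\,dn^*(t)+mJ^\dagger .
\]
The rotation policy with $k$ serology tests just before each molecular test is admissible, and its $J$ tends to $J^*$ as $k\to\infty$. If $\eta_{BR}=1$, it attains $J^*$ with $k=1$.
\end{theorem}

The two terms of $J^*$ count the tests given to susceptible and to infected people. The next result compares $J^*$ with $J^\dagger$. Put $q=1-\eta$, and let $\ph$ be the piecewise linear function with $\ph(k)=q^k$ for $k=0,1,2,\dots$

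\begin{theorem}\label{factor}
For all parameters satisfying \eqref{ass},
\begin{equation}\label{four}
\frac{2-\eta}{4}\,J^\dagger<J^*\le J^\dagger .
\end{equation}
For $s\in[\rho,1]$, let $\kappa(s)\ge0$ solve $s\int_0^\infty e^{-v}\ph(\kappa v)\,dv=\rho$. With $\rho$ and $\eta$ fixed,
\begin{equation}\label{limit}
\lim_{m\to0}\frac{J^*}{J^\dagger}=\frac{\eta\rho\int_\rho^1\kappa(s)\,ds}{1-\rho+\rho\ln\rho}.
\end{equation}
The right side tends to $(2-\eta)/4$ as $\rho\to0$, so the constant in \eqref{four} is sharp for every $\eta$.
\end{theorem}

The extreme case has a simple reading. When tests are frequent, even spacing multiplies the mean time to detection by $1-\eta/2$. Skipping the immune saves a further half, because the susceptible fraction falls from one to nearly zero during the program.

\subsection{Serology requirements}

Theorem \ref{main} does not charge for serology. Let $J(\sigma)$ be the infimum of $J$ over admissible policies that use at most $\sigma$ serology tests per person on average.

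\begin{theorem}\label{sero}
Fix $\rho,\eta,\eta_{BR}$. There are $c_1,c_2,m_0>0$ such that, for $0<i_0\le m\le m_0$ and $0\le\sigma\le c_1/m$,
\[
\frac{c_1}{m(1+\sigma)}\ \le\ J(\sigma)-J^*\ \le\ \frac{c_2}{m(1+\sigma)} .
\]
The upper bound is achieved by rotation with serology at a constant Poisson rate during the second phase.
\end{theorem}

Since $J^*$ has order $1/m$, the case $\sigma=0$ shows that molecular tests alone lose a constant factor. If a serology test has a fixed relative price $c>0$, the least total cost $J+c\sigma$ is $J^*+\Theta(m^{-1/2})$. Any policy with total cost $J^*+O(m^{-1/2})$ has $\sigma=\Theta(m^{-1/2})$. In particular, the limit \eqref{limit} is unchanged when serology is paid for.

\subsection{Extension to the stochastic model}

In a finite population, a policy can react to random fluctuations and use one person's result to decide on another's test. It can also try to eradicate the infection. None of this beats $J^*$ to leading order.

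\begin{theorem}\label{finite}
Fix parameters satisfying \eqref{ass}, and consider the model of Section \ref{sec:sto} with $N$ people. Let $I_u(t)$ be the number of infected-undetected people. Take any sequence of adaptive policies such that, for all $T,\epsilon>0$,
\[
\Pr\Big(\sup_{t\le T}I_u(t)>(m+\epsilon)N\Big)\to0 .
\]
Then the total number $Z_N$ of molecular tests satisfies $\liminf_{N\to\infty}\E Z_N/N\ge J^*$.
\end{theorem}

\section{Discussion}

The epidemic curve found in \cite{A} remains optimal when tests can be targeted, but it can be produced more cheaply. For the values $\beta=0.3$, $\gamma=1/14$ and $\eta=0.9$ used there, numerical evaluation of \eqref{limit} gives about $0.42$. Thus, for small caps, about $58\%$ of the molecular tests can be saved, and no more. Part of this saving needs no serology, since uniform testing also retests known cases.

We close with three remarks on scope. First, \cite{A} allows serology to detect current infections with a sensitivity $\eta_{BI}$. If $0<\eta_{BI}\le\eta$, such a test acts as one of our serology tests together with a molecular test performed with probability $\eta_{BI}/\eta$. Theorem \ref{main} then gives $J+(\eta_{BI}/\eta)\sigma\ge J^*$. We do not claim that this bound is attained.

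Second, the factor of four needs constant transmission. Suppose that $i_0=m$, that transmission drops from $\beta$ to zero at time $T$, and that $q\le e^{-\beta T}$. Testing everyone once at time zero is then admissible. Uniform testing needs at least $\eta^{-1}\int_0^T(\beta s-\gamma)\,dt$ tests, which tends to $(\beta-\gamma)T/\eta$ as $m\to0$. The ratio can therefore be arbitrarily large.

Third, we do not cover pooling, contact tracing, or a cap that includes detected infections. For finite populations we prove only the lower bound, with $N\to\infty$ and all other parameters fixed. In a small population eradication may be cheaper.

\section{Materials and Methods}

\subsection{Testing policies}\label{sec:pol}

Tests that follow a positive result add cost and do not affect transmission. The aggregate state of a continuum population is a deterministic function of time. The effect of a policy is therefore determined by each person's \emph{schedule}: the tests that they take as long as all their results are negative. We allow any probability distribution of schedules with finitely many tests in bounded time. Simultaneous tests and tests at time zero are allowed, and the schedule is drawn independently of the person's health.

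If $M(t)$ counts the molecular tests scheduled in $[0,t]$, the epidemic is the unique solution of $ds/dt=-\beta si$ and
\begin{equation}\label{model}
i(t)=i_0e^{-\gamma t}\,\E q^{M(t)}+\int_0^t\beta s(u)i(u)e^{-\gamma(t-u)}\,\E q^{M(t)-M(u)}\,du .
\end{equation}
A Poisson process $M$ gives the model of \cite{A}. Our lower bounds rest on the following relaxation.

\begin{definition}
A \emph{profile} is a triple $(s,i,n)$ of nonnegative right-continuous functions on $[0,\infty)$, with $n$ nondecreasing and $n(0-)=0$, such that:
\begin{enumerate}
\item $s(t)=s_0\exp(-\beta\int_0^ti)$ and $i(t)\le m$;
\item $D(t):=1-s(t)-i(t)-\gamma\int_0^ti$ is nonnegative and nondecreasing;
\item for all $t$,
\begin{equation}\label{relax}
i(t)\ge i_0e^{-\gamma t}\ph(n(t))+\int_0^t\beta s(u)i(u)e^{-\gamma(t-u)}\ph(n(t)-n(u))\,du .
\end{equation}
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop}
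Every profile satisfies $\int_{[0,\infty)}s\,dn+D(\infty)/\eta\ge J^*$.
\end{proposition}

\subsection{Rotation strategy}\label{sec:rot}

We use $x=\ln(s_0/s)$ as a clock, so that $s(x)=s_0e^{-x}$ under every policy. Herd immunity occurs at $X=\ln(s_0/\rho)$. Without testing, $i=1-s-\rho x$, which increases on $[0,X]$ and equals $m$ at some $x_1<X$. On $[0,X]$ define
\[
i^*=\min\{m,\,1-s-\rho x\},\qquad h^*=\frac{\rho}{i^*},\qquad H^*(x)=\int_0^xh^*,\qquad D^*=1-s-i^*-\rho x .
\]
Then $h^*$ is nonincreasing, $D^*(x)=\int_{x_1}^x(s-\rho)$ for $x\ge x_1$, and $D^*(X)=\eta mJ^\dagger$. With $f=se^{H^*}$ and $g=i^*e^{H^*}$, the pointer is defined by
\begin{equation}\label{volterra}
i_0\ph(n^*(x))+\int_0^xf(y)\,\ph(n^*(x)-n^*(y))\,dy=g(x).
\end{equation}
Real time is $t=H^*(x)/\gamma$, and $n^*$ is constant after $X$. The rotation schedule is $M=\lfloor n^*+\omega\rfloor$, with $\omega$ uniform on $[0,1)$.

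\subsection{Stochastic model}\label{sec:sto}

Each of $N$ people is initially infected with probability $i_0$, independently, and is otherwise susceptible. Each susceptible person is infected at rate $\beta I_u/N$, and each infected person recovers at rate $\gamma$. Tests act as above. An \emph{adaptive policy} chooses the time, subject and kind of the next test from all earlier results and an independent random seed. It makes finitely many tests in bounded time.

All proofs are in the Supplementary Materials.

\clearpage
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\section*{Supplementary Materials}

\subsection{Construction of the rotation policy}

Extend $\ph$ by $\ph(v)=1-\eta v$ for $v<0$. It is convex, strictly decreasing and Lipschitz. For $v\ge0$ we have $\ph(v+1)=q\ph(v)$, and the right derivative is $-\eta q^{\lfloor v\rfloor}\le-\eta\ph(v)$. Also $\mu:=\int_0^\infty\ph=(2-\eta)/(2\eta)$. For $a,r\in[0,1]$, direct expansion gives
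\begin{equation}\label{defect}
\ph(a)\ph(r)-\ph(a+r)=\eta^2\min\{ar,(1-a)(1-r)\},
\end{equation}
and $\ph(a+r)\ge\ph(1+r)=q\ph(r)$. Removing integer parts, we obtain
\begin{equation}\label{sub}
q\,\ph(a)\ph(r)\le\ph(a+r)\le\ph(a)\ph(r)\qquad(a,r\ge0).
\end{equation}

\begin{lemma}\label{exist}
Eq.~\eqref{volterra} has a unique continuous solution. It vanishes on $[0,x_1]$ and is Lipschitz, with $0\le dn^*\le dD^*/(\eta m)$. The rotation policy is admissible and has $i=i^*$ on $[0,X]$.
\end{lemma}

\begin{proof}
Let $\Lambda=\max f/(\eta i_0)$. For continuous $n$ with $0\le n(x)\le\Lambda x$, let $\mathcal Tn(x)$ be the unique root $\nu$ of
\[
i_0\ph(\nu)+\int_0^xf(y)\ph(\nu-n(y))\,dy=g(x).
\]
We have $g(0)=i_0$ and $0<g'=f-(D^*)'e^{H^*}\le f$. At $\nu=0$ the left side is at least $i_0+\int_0^xf\ge g(x)$. At $\nu=\Lambda x$ it is at most $i_0\ph(\Lambda x)+\eta i_0\int_0^{\Lambda x}\ph\le i_0\le g(x)$. Hence $0\le\mathcal Tn(x)\le\Lambda x$. On this range the slope in $\nu$ is at most $-i_0\eta q^{\Lambda X}$. So $\mathcal Tn$ is continuous, and $|\mathcal Tn-\mathcal T\tilde n|(x)\le K\int_0^x|n-\tilde n|$ for a constant $K$. Picard iteration gives a solution. The same estimate applies to any two continuous solutions and gives uniqueness. On $[0,x_1]$ the solution is zero.

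Suppose that $n^*(x')<n^*(x)$ with $x<x'$. We may take $x'$ to minimize $n^*$ on $[x,x']$. Then \eqref{volterra} gives $g(x')>g(x)+\int_x^{x'}f$, which is impossible. Thus $n^*$ is nondecreasing. By \eqref{sub},
\[
g(x')\le\ph\big(n^*(x')-n^*(x)\big)g(x)+\int_x^{x'}f .
\]
For $x'$ close to $x$ this reads $\eta g(x)(n^*(x')-n^*(x))\le\int_x^{x'}e^{H^*}dD^*$, which gives the bound on $dn^*$.

An increment of $\lfloor n^*+\omega\rfloor$ takes at most two adjacent integer values, and its mean is the increment of $n^*$. Hence $\E q^{M(t)-M(u)}=\ph(n^*(t)-n^*(u))$, and \eqref{volterra} says that $i^*$ solves \eqref{model}. After herd immunity, $di/dt=(\beta s-\gamma)i\le0$.
\end{proof}

\subsection{Optimality of the rotation policy}

We compare two policies by the prevalence that would remain if both at once raised their spending on susceptible people to the same total. For rotation, the prevalence left after moving the pointer instantly to $\nu$ is
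\[
V^*(x,\nu)=e^{-H^*(x)}\Big[i_0\ph(\nu)+\int_0^xf(y)\ph(\nu-n^*(y))\,dy\Big].
\]
We use this formula for all real $\nu$. For $\nu\ge n^*(x)$, its right derivative in $\nu$ is $-\eta s(x)w(x,\nu)$, where
\[
w(x,\nu)=\frac{e^{-H^*(x)}}{s(x)}\Big[i_0q^{\lfloor\nu\rfloor}+\int_0^xf(y)q^{\lfloor\nu-n^*(y)\rfloor}\,dy\Big].
\]
Measuring from the current position of the pointer, put
\[
U_x(b)=\frac{V^*(x,n^*(x)+b)}{s(x)},\qquad z_x(b)=w(x,n^*(x)+b),\qquad \bar z_x(a)=\frac1a\int_0^az_x .
\]
For $b<1$, one can read $z_x(b)$ as the odds of being infected rather than susceptible at distance $b$ ahead of the pointer. We omit the subscript when it is $x$. The function $U$ is positive, convex and strictly decreasing, and $z$ is nonincreasing. For $b\ge0$ we have $U(b+1)=qU(b)$ and $z(b+1)=qz(b)$. Consequently
\begin{equation}\label{mass}
U(0)-U(a)=\eta a\bar z(a),\qquad h^*\int_0^1z=h^*U(0)=\frac\rho s\le1 .
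\end{equation}

The first lemma bounds the risk at the front of the queue by the risk further back.

\begin{lemma}\label{queue}
For $x\in[0,X]$ and $0<a\le b<1$, we have $h^*\ph(b-a)\bar z(a)\le1+z(b)$.
\end{lemma}

\begin{proof}
Fix $x$, and put $r=b-a$ and $\nu=n^*(x)+b$. For $y\le x$, let $\bar w(y)$ be the mean of $w(y,\cdot)$ over the fixed interval $[n^*(x),n^*(x)+a]$. Set
\[
Y(y)=1+w(y,\nu)-h^*(y)\ph(r)\bar w(y).
\]
We must show that $Y(x)\ge0$. Let $y_0=0$ if $\nu<1$. Otherwise let $y_0$ be the last point at which $n^*=\nu-1$.

For $y\in(y_0,x]$, the fixed interval and the point $\nu$ lie in $[n^*(y),n^*(y)+1)$. So both $w(\cdot,\nu)$ and $\bar w$ solve $w'=1+(1-h^*)w$ there. Almost everywhere on this range,
\[
Y'=(1-h^*)Y+h^*(1-\ph(r))-(h^*)'\ph(r)\bar w\ \ge\ (1-h^*)Y .
\]
It therefore suffices to prove that $h^*\ph(r)\bar w\le1$ at $y_0$.

If $\nu<1$, then $\bar w(0)=i_0/s_0$ and $h^*(0)\bar w(0)=\rho/s_0<1$. Otherwise $\bar w(y_0)$ is the mean of $z_{y_0}$ on $[1-b,1-r]$, which is at most $\bar z_{y_0}(1-r)$. On $[1-r,1]$ we have $z_{y_0}\ge qz_{y_0}(0)\ge q\bar z_{y_0}(1-r)$. By \eqref{mass},
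\[
\frac1{h^*(y_0)}\ge\int_0^1z_{y_0}\ge(1-r+qr)\,\bar z_{y_0}(1-r)\ge\ph(r)\bar w(y_0).\qedhere
\]
\end{proof}

The second lemma will show that spending ahead of the rotation policy brings no advantage.

\begin{lemma}\label{key}
For $x\in[0,X]$ and $a,r\ge0$,
\[
F(a,r):=\ph(r)-\ph(a+r)+\eta a\,z(a+r)-h^*\big(U(0)-U(a)\big)\frac{U(a+r)}{U(a)}\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
By \eqref{sub}, $u:=U(a+r)/U(a)\le\ph(r)$. We have $F(0,r)=0$ and $F(a,r+1)=qF(a,r)$. By \eqref{mass}, we also have
\[
F(a+1,r)-qF(a,r)=\eta\big[\ph(r)-h^*U(0)u\big]+\eta q\,z(a+r)\ge0 .
\]
We may thus assume that $0<a<1$ and $0\le r<1$. Using $u\le\ph(r)$ and \eqref{mass},
\begin{equation}\label{Fbound}
F(a,r)\ge\ph(r)-\ph(a+r)+\eta a\big[z(a+r)-h^*\bar z(a)\ph(r)\big].
\end{equation}
If $a+r<1$, then $\ph(r)-\ph(a+r)=\eta a$, and Lemma \ref{queue} finishes the proof.

If $a+r\ge1$, put $E=h^*\bar z(a)-1$. Lemma \ref{queue} with $b=a$ gives $E\le z(a)$, so $z(a+r)=qz(a+r-1)\ge qE$. Eq.~\eqref{mass} gives $h^*a\bar z(a)\le1$, that is, $aE\le1-a$. By \eqref{Fbound} and \eqref{defect},
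\[
F(a,r)\ge\ph(a)\ph(r)-\ph(a+r)-\eta aE\,(\ph(r)-q)=\eta^2(1-r)(1-a-aE)\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We may assume that $\int s\,dn<\infty$.

\emph{Step 1: change of clock.} By \eqref{relax}, $i$ is bounded away from zero on bounded intervals. Suppose that $s(\infty)>\rho$. Then $n(\infty)$ and $\int_0^\infty i$ are finite. Choose $T$ with $A:=s(\infty)\ph(n(\infty)-n(T))/\rho>1$. Integrating \eqref{relax} over $[T,\infty)$ gives $\int_T^\infty i\ge A\int_T^\infty i$, a contradiction. So $s(\infty)\le\rho$, and we can use $x\in[0,X)$ as the clock.

In this clock $D=1-s-i-\rho x\ge0$. Thus $i\le i^*$ and $D\ge D^*$, and the final value of $D$ is at least $\eta mJ^\dagger$. It remains to prove that
\[
C(x):=\int_{[0,x]}s\,dn\ \ge\ C^*(x):=\int_0^xs\,dn^*\qquad(x<X).
\]
We work on a compact interval $[0,X']\subset[0,X)$, and $K$ denotes constants that may depend on $X'$ and the profile.

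\emph{Step 2: comparison at equal spending.} Put $h=\rho/i$ and $H(x)=\int_0^xh$, so that $H=\gamma t$. Define $V$ as we defined $V^*$, with $H$, $se^H$ and $n$ in place of $H^*$, $f$ and $n^*$. Then \eqref{relax} reads $i(x)\ge V(x,n(x))$, and
\[
\partial_xV=s\ph(\nu-n)-hV,\qquad \partial_xV^*=s\ph(\nu-n^*)-h^*V^* .
\]
Let
\[
\alpha(x)=\frac1{s(x)}\int_0^xs\,(n-n^*)\,dy,\qquad a=\alpha+n-n^* .
\]
Then $\alpha'=a$ almost everywhere, and integration by parts gives $a=(C-C^*)/s$. Our goal is $a\ge0$. For $\nu\ge n(x)$, put $r=\nu-n(x)$ and
\[
\Delta(x,\nu)=V(x,\nu)-V^*(x,\nu+\alpha(x))=V(x,\nu)-sU(a+r).
\]
The function $\delta(x)=\sup_{\nu\ge n(x)}\max\{0,-\Delta(x,\nu)\}$ is bounded and measurable. Taking $\nu=n(x)$ gives
\begin{equation}\label{sandwich}
sU(a)-\delta\le i\le i^*=sU(0).
\end{equation}
Since $i$ is bounded below, it follows that $h\le\rho/(sU(a))+K\delta$. Equivalently,
\begin{equation}\label{hazard}
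h-h^*\le h^*\,\frac{U(0)-U(a)}{U(a)}+K\delta .
\end{equation}

\emph{Step 3: $\delta$ vanishes.} Fix $\nu$. The function $\Delta(\cdot,\nu)$ is Lipschitz. Since $V^*$ is convex in $\nu$ and $\partial_xV^*$ is jointly continuous, the one-sided chain rule gives, almost everywhere,
\[
\partial_x\Delta=-h\Delta+s\Big[\ph(r)-\ph(a+r)-aU'(a+r)-(h-h^*)U(a+r)\Big].
\]
Here $U'$ is the right derivative if $a\ge0$ and the left derivative if $a<0$. We claim that the bracket is at least $-K\delta$, uniformly in $r\ge0$.

If $a\ge0$, then by \eqref{hazard} the bracket is at least $F(a,r)-K\delta$, and Lemma \ref{key} applies. If $a<0$, convexity gives
\[
U(a)-U(0)\ge|a|\,(U(0)-U(1))=\eta|a|U(0).
\]
Then \eqref{sandwich} gives $|a|\le K\delta$, and \eqref{hazard} gives $h-h^*\le K\delta$. The claim follows because $\ph$ and $U$ are uniformly Lipschitz and $U(a+r)$ is bounded.

If $\nu\ge n(x)$, then $\nu\ge n(y)$ for all $y\le x$, so the claim holds on all of $[0,x]$. Since $\Delta(0,\nu)=0$, integration yields $\delta(x)\le K\int_0^x\delta$. Gronwall's inequality gives $\delta=0$. Now \eqref{sandwich} says that $U(a)\le U(0)$, so $a\ge0$.
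\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take an admissible policy with $J<\infty$, and let $n=\E M$. A person is susceptible at time $t$ with probability $s(t)$, whatever their schedule, and has then had only negative results. So the expected number of molecular tests on susceptible people is $\int s\,dn$, and $n$ is finite. Mass balance shows that $D(t)$ is the fraction detected by molecular tests up to time $t$. Each molecular test on an infected-undetected person succeeds with probability $\eta$, so the expected number of these tests is $D(\infty)/\eta$.

Jensen's inequality for $\ph$ turns \eqref{model} into \eqref{relax}. Thus $(s,i,n)$ is a profile, and Proposition \ref{prop} gives
\begin{equation}\label{waste}
J\ge J^*+W,
\end{equation}
where $W$ is the expected number of molecular tests on recovered people. By Lemma \ref{exist}, rotation satisfies \eqref{waste} with equality. With $k$ serology tests before each molecular test, it has $W\le(1-\eta_{BR})^kn^*(X)$.
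\end{proof}

\subsection{Proof of Theorem \ref{factor}}

\subsubsection{Bounds for every cap}

Put $\Theta=D^*/(\eta m)$, so that $\Theta(X)=J^\dagger$. Lemma \ref{exist} gives $J^*\le\int(s+m)\,d\Theta\le J^\dagger$, because $s+m\le1$ on $[x_1,X]$.

For the lower bound, let $\Omega(x)=\int_{n^*(x)}^\infty V^*(x,\nu)\,d\nu$ on $[x_1,X]$. By \eqref{sub} we have $\Omega\le\mu m$, with equality at $x_1$. Differentiation gives $\Omega'=\mu s-(\rho/m)\Omega-m(n^*)'$. Therefore
\[
mn^*(x)=\int_{x_1}^x\Big(\mu s-\frac\rho m\Omega\Big)+\mu m-\Omega(x)\ge\mu D^*(x).
\]
That is, $n^*\ge(1-\eta/2)\Theta$. Since $s$ decreases, integration by parts gives
\[
J^*\ge(1-\eta/2)(\bar s+m)J^\dagger,
\]
where $\bar s$ is the mean of $s$ under the probability measure $d\Theta/J^\dagger$.

Put $s_1=s(x_1)$. In the variable $s$, this measure has an increasing density on $[\rho,s_1]$, proportional to $1-\rho/s$. So $\bar s\ge(\rho+s_1)/2$. Moreover, $m=1-s_1-\rho x_1\ge\rho(e^{x_1}-1-x_1)$, because $1\ge s_1e^{x_1}$ and $s_1\ge\rho$. Hence
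\[
2(\bar s+m)-1\ge\rho+m-\rho x_1\ge\rho(e^{x_1}-2x_1)>0,
\]
which proves \eqref{four}.

\subsubsection{Small caps}

The function $\kappa$ is continuous and increasing. Put $h=\rho/m$. We claim that, for $x_1\le x<x'\le X$,
\begin{equation}\label{block}
h\kappa(s(x'))(x'-x)-1\le n^*(x')-n^*(x)\le h\kappa(s(x))(x'-x)+1 .
\end{equation}
Write $G(\tau)=n^*(x+\tau)-n^*(x)$. Eq.~\eqref{volterra} gives
\begin{equation}\label{restart}
m=e^{-h\tau}s(x)U_x(G(\tau))+\int_0^\tau s(x+\tau-v)e^{-hv}\ph\big(G(\tau)-G(\tau-v)\big)\,dv .
\end{equation}
By \eqref{sub}, the first term lies between $q$ and $1$ times $me^{-h\tau}\ph(G(\tau))$. For a constant $\tilde s\in[\rho,1]$ and $\lambda=h\kappa(\tilde s)$, the definition of $\kappa$ gives
\begin{equation}\label{steady}
m=\tilde s\int_\tau^\infty e^{-hv}\ph(\lambda v)\,dv+\tilde s\int_0^\tau e^{-hv}\ph(\lambda v)\,dv .
\end{equation}
Here the first term lies between $q$ and $1$ times $me^{-h\tau}\ph(\lambda\tau)$.

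Take $\tilde s=s(x)$, and suppose that $G(\tau)-\lambda\tau$ has a maximum greater than $1$ on $[0,x'-x]$. At a maximizer, $\ph(G(\tau))<q\ph(\lambda\tau)$ and $G(\tau)-G(\tau-v)\ge\lambda v$. The right side of \eqref{restart} is then strictly smaller than that of \eqref{steady}, a contradiction. Next take $\tilde s=s(x')$, and suppose that the minimum is less than $-1$. At a minimizer, $q\ph(G(\tau))>\ph(\lambda\tau)$ and $G(\tau)-G(\tau-v)\le\lambda v$. The right side of \eqref{restart} is now strictly larger. This proves \eqref{block}.

As $m\to0$, we have $s_0\to1$ and $x_1\to0$. Apply \eqref{block} on a partition of $[x_1,X]$ into a fixed number of equal parts, let $m\to0$, and then refine the partition. This gives $mJ^*\to\rho\int_\rho^1\kappa$. Also $\eta mJ^\dagger\to1-\rho+\rho\ln\rho$, which proves \eqref{limit}.

Dropping $e^{-v}$ from the definition of $\kappa$ gives $\rho\kappa(s)\le\mu s$. So the numerator in \eqref{limit} is at most $\eta\mu/2=(2-\eta)/4$. Together with \eqref{four}, this gives the limit as $\rho\to0$. \qed

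\subsection{Proof of Theorem \ref{sero}}

\subsubsection{Upper bound}

If $\sigma<1$, use rotation without serology, for which $J\le n^*(X)\le J^\dagger\le1/(\eta m)$. If $\sigma\ge1$, add serology at Poisson rate $\sigma/T$ during the second phase, whose duration is $T\le X/(\beta m)$. A recovered person remains unidentified during this phase for a mean time of at most $T/(\sigma\eta_{BR})$. By Lemma \ref{exist}, $dn^*/dt\le\beta/\eta$. A time interval of length $\tau$ therefore contains at most $1+\beta\tau/\eta$ of that person's molecular tests. Hence
\[
J-J^*=W\le1+\frac{\ln(1/\rho)}{\eta\,\eta_{BR}\,m\sigma}.
\]
This has the required form, because $m(1+\sigma)\le m_0+c_1$.

\subsubsection{Lower bound}

We show that many molecular tests fall on people who recovered unnoticed, and then use \eqref{waste}. We may assume that $J\le2/(\eta m)$, since otherwise $J-J^*\ge1/m$. Put $X_0=\frac12\ln(1/\rho)$ and $d=(\sqrt\rho-\rho)/2$. For small $m$, we have $s\ge\rho+d$ on $[0,X_0]$. Susceptible people take all their scheduled tests. So, on average, a schedule has at most $2/(\rho\eta m)$ molecular tests and $\sigma/\rho$ serology tests in $(0,X_0]$. Set
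\[
B=\Big\lceil\frac{16(1+\sigma)}{\rho d}\Big\rceil,\qquad \ell=\frac{X_0}{2B},\qquad L=\frac{64}{\rho\eta dX_0}.
\]
If $m_0$ and $c_1$ are small enough, then $\ell\ge m\max\{2/d,\,1/\rho,\,1/L\}$.

Cut $(0,X_0]$ into $B$ consecutive pairs of half-open intervals of length $\ell$. Call a pair \emph{bad} for a schedule if it contains a serology test, or if its first interval contains more than $L\ell/m$ molecular tests. Call it \emph{good} otherwise. The expected number of bad pairs is at most
\[
\frac\sigma\rho+\frac{2}{\rho\eta L\ell}\le\frac{dB}8 .
\]

Given a schedule, let $p(x)$ be the probability of being infected and undetected. It starts at or below $m$, does not increase at tests, and satisfies $p'=s-\rho p/i\le1-\rho p/m$ between them. So $p\le m/\rho$. Given any schedule, the probability of detection in one interval is thus at most $m/\rho+\ell\le2\ell$. On the other hand, $D=1-s-i-\rho x$ increases by at least $d\ell-m\ge d\ell/2$ on every interval. The probability of detection in the second interval of a good pair is therefore at least
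\[
\frac{Bd\ell}2-2\ell\cdot\frac{dB}8=\frac{dX_0}8 .
\]
Each scheduled test yields a detection with probability at most $m/\rho$. So the second intervals of good pairs contain, on average, at least $\rho dX_0/(8m)$ scheduled molecular tests.

Fix a schedule and a good pair, and put $\tau=m/(4L)$. Consider the points $y$ for which $[y,y+\tau]$ lies in the first interval and contains no test. They have measure at least $\ell-(L\ell/m+1)\tau\ge\ell/2$. In the clock $x$, infection has density $s\ge\rho$, and recovery has rate $\rho/i\ge\rho/m$. So, with probability at least $\frac12\rho\ell(1-e^{-\rho/(4L)})$, the person is infected and recovers within the first interval with no test in between. Since the pair contains no serology test, all molecular tests of the second interval are then performed on a recovered person. It follows that
\[
W\ge\frac{\rho^2dX_0\,(1-e^{-\rho/(4L)})}{16}\cdot\frac\ell m .
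\]
As $\ell$ is at least a constant times $1/(1+\sigma)$, the bound follows after decreasing $c_1$. \qed

\subsection{Proof of Theorem \ref{finite}}

We show that every limit point of the stochastic epidemic is a profile. Pass to a subsequence along which $\E Z_N/N$ converges to its lower limit, which we may assume finite. Let $S(t)$ be the number of susceptible people, $s_N=S/N$ and $i_N=I_u/N$. Let $M_j(t)$ count the molecular tests given to person $j$. Fix a horizon $T$. Constants may depend on $T$, and $o_P(1)$ denotes convergence to zero in probability.

\subsubsection{Comparison with independent individuals}

Put $\epsilon=N^{-1/4}$ and $\xi_k=I_u(k\epsilon^2-)$, with $\xi_0$ the initial count. Let $P$ be the joint law on $[0,T]$ of the epidemic, the seed, the tests and $\xi$. Define
\[
\lambda(t)=\beta i_N(t),\qquad \hat\lambda(t)=\beta(\xi_k/N+\epsilon)\quad\text{for }k\epsilon^2\le t<(k+1)\epsilon^2 .
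\]
Under a second law $Q$, the $\xi_k$ are drawn independently and uniformly from $\{0,\dots,N\}$, and susceptible people are infected at rate $\hat\lambda$. Initial states, recoveries, tests and the policy follow the same rules as under $P$. The chain rule and the formula for the relative entropy of counting processes give
\[
\mathrm{KL}(P\|Q)\le(T\epsilon^{-2}+1)\ln(N+1)+\E_P\int_0^TS\Big(\lambda\ln\frac\lambda{\hat\lambda}-\lambda+\hat\lambda\Big)dt .
\]
The integrand is at most $N(\lambda-\hat\lambda)^2/(\beta\epsilon)$. The function $i_N$ takes values in $[0,1]$ and has total variation at most $2$, so $\int_0^T(\lambda-\hat\lambda)^2=O(\epsilon^2)$. Hence $\mathrm{KL}(P\|Q)=O(N^{3/4})$.

Under $Q$, the health histories are independent given $\xi$. They remain independent when we also condition on the seed and the test record up to time $t$. Indeed, the choice of each test is determined by the seed and earlier results, and the likelihood of each result involves only one person. Put $\hat s(t)=s_0\exp(-\int_0^t\hat\lambda)$. For a person with no positive result, Bayes' rule gives the conditional odds of being infected-undetected rather than susceptible as
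\[
\zeta_j=\frac1{\hat s(t)}\Big[i_0e^{-\gamma t}q^{M_j(t)}+\int_0^t\hat\lambda(u)\hat s(u)e^{-\gamma(t-u)}q^{M_j(t)-M_j(u)}\,du\Big]\le\frac{e^{2\beta T}}{s_0}.
\]
A person with a positive result is in neither state. Therefore
\[
\Gamma=i_N(t)-\frac1N\sum_{j\text{ susceptible at }t}\zeta_j
\]
is conditionally an average of $N$ independent, bounded, centered variables. Hoeffding's inequality gives $\E_Qe^{cN\Gamma^2}\le2$ for a constant $c>0$. The entropy inequality $\E_PY\le\mathrm{KL}(P\|Q)+\ln\E_Qe^Y$, with $Y=cN\Gamma^2$, now gives $\E_P\Gamma^2\to0$.

From here on we work under $P$. The process $s_N\exp(\beta\int_0^ti_N)$ is a martingale with mean $s_0$ and variance $O(1/N)$. So $s_N$, $\hat s$ and $s_0\exp(-\beta\int_0^ti_N)$ agree up to $o_P(1)$, uniformly on $[0,T]$. Write $\langle\cdot\rangle_t$ for the average over the people susceptible at time $t$. For each $t\le T$, we have shown that
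\begin{equation}\label{filter}
i_N(t)=i_0e^{-\gamma t}\langle q^{M_j(t)}\rangle_t+\int_0^t\beta s_N(u)i_N(u)e^{-\gamma(t-u)}\langle q^{M_j(t)-M_j(u)}\rangle_t\,du+o_P(1).
\end{equation}

\subsubsection{Counting tests on susceptible individuals}

Let $\tilde M_j=\min\{M_j,\lfloor N^{1/4}\rfloor\}$. It differs from $M_j$ for at most $Z_N/\lfloor N^{1/4}\rfloor$ people, which is a fraction $o_P(1)$ of the population. So \eqref{filter} also holds with $\tilde M_j$. Let $n_N$ start from zero and increase by $1/S(t)$ at each unit increase of $\tilde M_j$ for a susceptible $j$.

For fixed $u$, the process
\[
t\mapsto\langle\tilde M_j(t\wedge u)\rangle_t-n_N(t\wedge u)
\]
starts at zero and changes only at infections. Stop it when $s_N$ falls below $s_0e^{-\beta T}/2$, which happens by time $T$ with vanishing probability. Each newly infected person is uniform among the susceptible, so the stopped process is a martingale. It has at most $N$ jumps, each of size $O(N^{-3/4})$, and its variance tends to zero. Thus $\langle\tilde M_j(u)\rangle_t=n_N(u)+o_P(1)$ for each $u\le t$. Jensen's inequality and bounded convergence in \eqref{filter} show that $(s_N,i_N,n_N)$ satisfies \eqref{relax} up to $o_P(1)$ at each $t$.

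\subsubsection{Passage to the limit}

Let $D_N$ be the fraction detected by molecular tests, and let $r_N$ be the fraction that recovered without such detection. Then $i_N=1-s_N-D_N-r_N$, and $r_N-\gamma\int_0^ti_N$ is a centered martingale of variance $O(1/N)$. The processes $s_N,D_N,r_N,n_N$ are monotone. Their values are tight at each time, since $n_N(T)\le Z_N/S(T)$.

By the theorems of Helly, Prokhorov and Skorokhod, we may assume that along a subsequence these processes converge almost surely, at all positive continuity points of their right-continuous limits. The estimates above and the hypothesis on $I_u$ give the conditions for a profile on a dense set of times. By right continuity, the limit is almost surely a profile.

Counting the tests on susceptible and on infected-undetected people gives
\[
\frac{\E Z_N}N\ge\E\Big[\int s_N\,dn_N+\frac{D_N(\infty)}\eta\Big].
\]
Since $s_N$ converges locally uniformly to a continuous function, the lower limit of the bracket is at least $\int s\,dn+D(\infty)/\eta$. Proposition \ref{prop} and Fatou's lemma complete the proof. \qed

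\end{document}
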